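\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the Solvability Conditions for Jordan-Form
Distributed Observers via Diagonal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the distributed observers that \citet{FVGY} designed for
discrete-time linear systems in Jordan form with real eigenvalues. Assuming
joint detectability and a linear independence condition on each output matrix,
those authors showed that their non-augmented observer exists over a directed
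network if and only if certain inequalities link the eigenvalues of the plant to
those of Laplacian submatrices. We give a shorter proof of this theorem, under
the same hypotheses. Rescaling the state entries shrinks the superdiagonal of
the Jordan form and changes neither the coupling gains nor the consensus
coupling. The superdiagonal can therefore be deleted without affecting the
spectrum of the consensus error, and the inequalities can then be read off.

The same argument gives their criterion for the augmented observer and, for
connected undirected graphs, their explicit range of coupling gains.
\end{abstract}

When a plant is monitored by many sensors, it often happens that none of them
can reconstruct the state alone. In a distributed observer, each sensor (or
agent) estimates what it can from its own output and obtains the rest by
consensus with its neighbors. In discrete time, a large consensus gain is itself
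destabilizing, so the existence of suitable gains depends on both the plant and
the network.

Several designs deal with this difficulty. \citet{PM} add internal states to the
observers. \citet{MS} treat the edge weights as design parameters and, in one of
their schemes, bring the plant to Jordan form. \citet{WLAM} separate the locally
observable and unobservable parts of the error, and run the consensus on a faster
time scale.

\citet{GY} keep the given weights, split the Jordan coordinates of each agent by
a permutation, and use a single coupling gain. \citet{ECC} allow one gain per
Jordan miniblock, with observers of augmented order. \citet{FVGY} also obtain
observers of the same order as the plant. Their main result (Theorem~2 there) is
a necessary and sufficient condition for such observers to exist. Its proof
computes the error matrix of each miniblock by cases, and then finds its spectrum
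through a lemma on submatrices of Kronecker products.

We prove that theorem without the case analysis and without the lemma. The
setting is unchanged: a Jordan form with real eigenvalues, an arbitrary weighted
digraph, and Assumptions~\ref{as:joint} and~\ref{as:indep} below. Our tool is the
similarity $\diag\{\varepsilon,\varepsilon^2,\dots,\varepsilon^n\}$, the
classical way of shrinking the off-diagonal part of a triangular matrix
\citep[proof of Lemma~5.6.10]{HJ}. The point is that the consensus coupling is
invariant when all agents apply this scaling. The theorems and the observers are
those of \citet{ECC,FVGY}; our contribution is the proof.

Sections~\ref{sec:setup} and~\ref{sec:reorder} describe the setting.
Section~\ref{sec:first} proves the main theorem, and Section~\ref{sec:second}
treats the augmented observer. Section~\ref{sec:comp} compares the argument with
earlier ones. Undirected graphs, an example and the conclusions occupy
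Sections~\ref{sec:und}--\ref{sec:concl}.

\medskip
\noindent\textbf{Notation.}
We write $[h,k]=\{h,\dots,k\}$. The symbols $\col$, $\diag$, $\otimes$,
$\delta_{i,j}$ and $\sigma(\cdot)$ stand for vertical stacking, block diagonal
stacking, the Kronecker product, the Kronecker delta and the spectrum. A matrix is
\emph{Schur} if its spectrum lies in the open unit disc. Empty matrices are
allowed and have empty spectrum. A \emph{Jordan miniblock} has a constant
diagonal, ones on the superdiagonal and zeros elsewhere. A real pair $(F,H)$ is
\emph{detectable} if $F-LH$ is Schur for some real $L$. By the PBH test
\citep{Kailath}, this holds if and only if $Hv\ne0$ for every eigenvector $v$ of
$F$ whose eigenvalue has modulus at least $1$.

A weighted digraph on $[1,N]$ is given by a nonnegative matrix $\cA$ with zero
diagonal, where $[\cA]_{i,j}>0$ means that $i$ receives data from $j$. Its
Laplacian $\cL$ is defined by the identity
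\begin{equation}\label{eq:lap}
\sum_{j}[\cL]_{i,j}\,v_j=\sum_j[\cA]_{i,j}\,(v_i-v_j).
\end{equation}

\section{Problem set-up}\label{sec:setup}

The plant and the measurements of the $N$ agents are
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in[1,N].
\end{equation}
All matrices are real, and $A\in\R^{n\times n}$ is in Jordan form, that is, block
diagonal with Jordan miniblocks as blocks. The agents know $u$ and communicate
over a weighted digraph. Agent $i$ computes an estimate $\hat x_i$ of $x$. The
estimators form a \emph{distributed observer} if every error
$e_i\doteq x-\hat x_i$ tends to zero, for all inputs and all initial conditions.

\begin{assumption}\label{as:joint}
The pair $(A,\col\{C_i\}_{i\in[1,N]})$ is detectable.
\end{assumption}

A miniblock is \emph{unstable} if its eigenvalue has modulus at least $1$.
Throughout, the index $b$ ranges over the unstable miniblocks; it replaces the
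pair $(\ell,h_\ell)$ of \citet{FVGY}. The miniblock $A^b$ has eigenvalue
$\lambda_b$ and size $d_b$, and $C_i^b$ consists of the corresponding $d_b$
columns of $C_i$.

\section{Preliminary reordering of the state entries}\label{sec:reorder}

Let $n_i^b\in[0,d_b]$ be the number of leading zero columns of $C_i^b$. We call
the first $n_i^b$ state entries of each unstable miniblock $b$ \emph{hidden} from
agent $i$. Let $U_i$ consist of the rows of $I_n$ that select these entries, and
$V_i$ of the other rows. We keep the rows in their natural order; another order,
such as the one in \citet{FVGY}, only renumbers the observer variables.

The hidden entries come first in each miniblock, so $V_iAU_i^\top=0$. Also
$C_iU_i^\top=0$. Hence $z_{i,u}\doteq U_ix$ and $z_{i,d}\doteq V_ix$ satisfy
\begin{equation}\label{eq:split}
\begin{aligned}
z_{i,u}(t+1)&=F_{i,u}z_{i,u}(t)+F_{i,*}z_{i,d}(t)+U_iBu(t),\\
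z_{i,d}(t+1)&=F_{i,d}z_{i,d}(t)+V_iBu(t),\qquad y_i(t)=H_{i,d}z_{i,d}(t),
\end{aligned}
\end{equation}
where $F_{i,u}\doteq U_iAU_i^\top$, $F_{i,*}\doteq U_iAV_i^\top$,
$F_{i,d}\doteq V_iAV_i^\top$ and $H_{i,d}\doteq C_iV_i^\top$.

\begin{assumption}\label{as:indep}
For each agent $i$ and each eigenvalue $\lambda$ of $A$ with $|\lambda|\ge1$, the
first nonzero columns of the nonzero matrices $C_i^b$ with $\lambda_b=\lambda$
(one column for each $b$) are linearly independent.
\end{assumption}

This makes $(F_{i,d},H_{i,d})$ detectable. Indeed, $F_{i,d}$ is in Jordan form,
and its unstable miniblocks are the non-hidden tails of those of $A$. An
eigenvector for $\lambda$, with $|\lambda|\ge1$, is a nontrivial combination of
the first canonical vectors of the tails with eigenvalue $\lambda$. Its image
under $H_{i,d}$ is the same combination of the columns in
Assumption~\ref{as:indep}, and so is nonzero.

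\section{First strategy}\label{sec:first}

In the first scheme of \citet{FVGY}, agent $i$ sets
$\hat x_i=U_i^\top\hat z_{i,u}+V_i^\top\hat z_{i,d}$ and updates the two parts
separately.

\medskip
\noindent\textbf{Estimate of $z_{i,d}$.}
With a gain $L_{i,d}$ that makes $F_{i,d}-L_{i,d}H_{i,d}$ Schur,
\begin{equation}\label{eq:obsd}
\hat z_{i,d}(t+1)=F_{i,d}\hat z_{i,d}(t)+V_iBu(t)
+L_{i,d}\bigl(y_i(t)-H_{i,d}\hat z_{i,d}(t)\bigr).
\end{equation}

\noindent\textbf{Estimate of $z_{i,u}$.}
Each unstable miniblock has a coupling gain $k_b\in\R$, shared by all agents. Let
$K_i$ be the diagonal matrix that multiplies by $k_b$ the entries of $z_{i,u}$
belonging to miniblock $b$. Then
\begin{equation}\label{eq:obsu}
\begin{aligned}
\hat z_{i,u}(t+1)={}&F_{i,u}\hat z_{i,u}(t)+F_{i,*}\hat z_{i,d}(t)+U_iBu(t)\\
&+K_iF_{i,u}\sum_j[\cA]_{i,j}\,U_i\bigl(\hat x_j(t)-\hat x_i(t)\bigr).
\end{aligned}
\end{equation}

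\noindent\textbf{Error dynamics.}
Put $\eta_{i,u}\doteq z_{i,u}-\hat z_{i,u}$ and
$\eta_{i,d}\doteq z_{i,d}-\hat z_{i,d}$, so that
$e_i=U_i^\top\eta_{i,u}+V_i^\top\eta_{i,d}$. Subtract the observer equations from
\eqref{eq:split}. Since $\hat x_j-\hat x_i=e_i-e_j$, identity \eqref{eq:lap} gives
\begin{align*}
\eta_{i,u}(t+1)&=F_{i,u}\eta_{i,u}(t)+F_{i,*}\eta_{i,d}(t)
-K_iF_{i,u}\sum_j[\cL]_{i,j}\,U_ie_j(t),\\
\eta_{i,d}(t+1)&=(F_{i,d}-L_{i,d}H_{i,d})\,\eta_{i,d}(t).
\end{align*}
Thus $\eta_u\doteq\col\{\eta_{i,u}\}$ and $\eta_d\doteq\col\{\eta_{i,d}\}$ obey
\begin{equation}\label{eq:err}
\begin{bmatrix}\eta_u(t+1)\\ \eta_d(t+1)\end{bmatrix}
=\begin{bmatrix}\Gamma_u&*\\0&\Gamma_d\end{bmatrix}
\begin{bmatrix}\eta_u(t)\\ \eta_d(t)\end{bmatrix},
\qquad \Gamma_u=F-KFM,
\end{equation}
where $\Gamma_d\doteq\diag\{F_{i,d}-L_{i,d}H_{i,d}\}$, $F\doteq\diag\{F_{i,u}\}$,
$K\doteq\diag\{K_i\}$, and $M$ has $(i,j)$th block $[\cL]_{i,j}U_iU_j^\top$. Label
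the entries of $\eta_u$ by the pairs $(i,q)$ such that the state entry $q\in[1,n]$
is hidden from agent $i$. In these labels the definitions of $F$ and $M$ read
\begin{equation}\label{eq:entries}
[F]_{(i,q),(j,r)}=\delta_{i,j}\,[A]_{q,r},\qquad
[M]_{(i,q),(j,r)}=[\cL]_{i,j}\,\delta_{q,r}.
\end{equation}

To state the theorem, let $\cL^b$ be the principal submatrix of $\cL$ on the
agents with $n_i^b>0$, and set
\[
M^b\doteq S^b(\cL^b\otimes I_{d_b})(S^b)^\top,\qquad
S^b\doteq\diag\bigl\{[\,I_{n_i^b}\ \ 0\,]\bigr\}_{i:\,n_i^b>0},
\]
where each block of $S^b$ has $d_b$ columns. As $S^b$ selects the hidden entries,
$M^b$ is the principal submatrix of $M$ on the labels $(i,q)$ with $q$ in
miniblock $b$.

\begin{theorem}[{\citealp[Theorem~2]{FVGY}}]\label{th:main}
Let system \eqref{eq:sys} satisfy Assumptions~\ref{as:joint} and~\ref{as:indep},
and let the weighted digraph be arbitrary. The gains in
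\eqref{eq:obsd}--\eqref{eq:obsu} can be chosen to give a distributed observer if
and only if every unstable miniblock $b$ admits $k_b\in\R$ with
\begin{equation}\label{eq:cond}
|1-k_b\mu|<\frac1{|\lambda_b|}\qquad\text{for all }\mu\in\sigma(M^b).
\end{equation}
The coupling gains that work are exactly those satisfying \eqref{eq:cond}.
\end{theorem}

\begin{proof}
By Section~\ref{sec:reorder}, there are gains $L_{i,d}$ that make $\Gamma_d$
Schur. For any such gains, \eqref{eq:err} shows that the scheme is a distributed
observer if and only if $\Gamma_u$ is Schur.

Write $F=\Lambda+J$, where $\Lambda$ is the diagonal part of $F$. For
$\varepsilon>0$, let $T$ be the diagonal matrix with entry $\varepsilon^q$ at the
label $(i,q)$. The similarity $X\mapsto T^{-1}XT$ multiplies the entry in position
$((i,q),(j,r))$ by $\varepsilon^{r-q}$. By \eqref{eq:entries}, the nonzero entries
of $\Lambda$, $K$ and $M$ have $r=q$, and those of $J$ have $r=q+1$. Therefore
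\begin{equation}\label{eq:scale}
T^{-1}\Gamma_uT=(\Lambda-K\Lambda M)+\varepsilon\,(J-KJM).
\end{equation}
The characteristic polynomial of the left side does not depend on $\varepsilon$.
Letting $\varepsilon\to0$ on the right, we see that $\Gamma_u$ and
$\Lambda-K\Lambda M$ have the same characteristic polynomial.

The latter matrix does not couple labels of different miniblocks, and on the
labels of miniblock $b$ it equals $\lambda_b(I-k_bM^b)$. Hence
\[
\sigma(\Gamma_u)=\bigcup_b\bigl\{\lambda_b(1-k_b\mu):\mu\in\sigma(M^b)\bigr\},
\]
and $\Gamma_u$ is Schur if and only if \eqref{eq:cond} holds for every $b$.
\end{proof}

\begin{remark}
The matrix $T$ is a change of units for the state entries, made by all agents at
once. Consensus only compares estimates of the same entry, so $M$ does not depend
on the units, whichever entries each agent estimates in this way.
\end{remark}

\section{Second strategy}\label{sec:second}

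In the augmented scheme of \citet{ECC,FVGY}, agent $i$ still runs \eqref{eq:obsd},
but estimates by consensus the whole of every miniblock with $n_i^b>0$. Let
$\bar U_i$ select the entries of these miniblocks and $\bar V_i$ the others. Put
$A_{i,u}\doteq\bar U_iA\bar U_i^\top$, and let the diagonal matrix $\bar K_i$
multiply the selected entries of miniblock $b$ by $k_b$. The scheme is
\begin{equation}\label{eq:aug}
\begin{aligned}
\hat x_{i,u}(t+1)&=A_{i,u}\hat x_{i,u}(t)+\bar U_iBu(t)
+\bar K_iA_{i,u}\sum_j[\cA]_{i,j}\,\bar U_i\bigl(\hat x_j(t)-\hat x_i(t)\bigr),\\
\hat x_i(t)&=\bar U_i^\top\hat x_{i,u}(t)
+\bar V_i^\top\bar V_iV_i^\top\hat z_{i,d}(t).
\end{aligned}
\end{equation}

\begin{theorem}[{\citealp[Theorem~3]{FVGY}}]\label{th:aug}
Under the hypotheses of Theorem~\ref{th:main}, the gains in \eqref{eq:obsd} and
\eqref{eq:aug} can be chosen to give a distributed observer if and only if every
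unstable miniblock $b$ admits $k_b\in\R$ with $|1-k_b\mu|<1/|\lambda_b|$ for all
$\mu\in\sigma(\cL^b)$.
\end{theorem}

\begin{proof}
Now put $\eta_{i,u}\doteq\bar U_ix-\hat x_{i,u}$. Every row of $\bar V_i$ is a row
of $V_i$, so $e_i=\bar U_i^\top\eta_{i,u}+\bar V_i^\top\bar V_iV_i^\top\eta_{i,d}$.
Since $\bar U_iA=A_{i,u}\bar U_i$, the same subtraction as before gives
\eqref{eq:err} and \eqref{eq:entries}, with $F$, $K$, $M$ built from $A_{i,u}$,
$\bar K_i$, $\bar U_i$. The labels of miniblock $b$ are now all $(i,q)$ with
$n_i^b>0$ and $q$ in that miniblock. The proof of Theorem~\ref{th:main} thus
applies with $M^b$ replaced by $\cL^b\otimes I_{d_b}$, whose spectrum is
$\sigma(\cL^b)$.
\end{proof}

\section{Comparisons}\label{sec:comp}

Our proof shares its first steps with that of \citet{FVGY}: the PBH test and the
cascade form of \eqref{eq:err}. Writing the coupling as one compressed Laplacian
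$M$ is also standard; see, for example, \citet{WLAM}. The difference lies in the
treatment of $\Gamma_u$.

The original proof has two further stages. First, it expands the error equation of
each miniblock for two types of agent and three types of neighbor, arriving at
\begin{equation}\label{eq:theirs}
S^b\bigl((I-k_b\cL^b)\otimes A^b\bigr)(S^b)^\top .
\end{equation}
Second, its Lemma~A.1 introduces another family of selection matrices, permutes
\eqref{eq:theirs} into block triangular form, computes the diagonal blocks,
discards the others and permutes back. Identity \eqref{eq:scale} replaces both
stages. Both proofs rest on the triangular shape of a Jordan miniblock, but the
scaling acts on the factors $F$, $K$ and $M$ separately, so their product never has
to be expanded.

Keeping the factors also clarifies a small discrepancy. When $0<n_i^b<d_b$, the
derivation of \eqref{eq:theirs} multiplies the consensus term by the first $n_i^b$
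rows of $A^b$. The observer as defined, which is \eqref{eq:obsu} here and
equation~(12) there, uses only the leading $n_i^b\times n_i^b$ submatrix. Let $F^b$
be the principal submatrix of $F$ on the labels of miniblock $b$. Since
$(I\otimes A^b)(S^b)^\top=(S^b)^\top F^b$, the matrix \eqref{eq:theirs} equals
$(I-k_bM^b)F^b$, while the corresponding block of $\Gamma_u$ is $F^b(I-k_bM^b)$.
These can differ (Section~\ref{sec:ex}). They are similar because $F^b$ is
invertible, so the theorem holds under either reading.

For continuous-time observers over switching networks, \citet{KLS} separate the
plant from the coupling by assuming that $A$ commutes with the orthogonal
projections onto the unobservable subspaces. Here $F$ and $M$ need not commute. The
scaling lets us replace $F$ by $\Lambda$, which does commute with $M$.

\section{Undirected graph case}\label{sec:und}

When $\cA$ is symmetric, only two eigenvalues per miniblock matter. Let
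$\mu^b_{\min}$ and $\mu^b_{\max}$ be the extreme eigenvalues of $\cL^b$.

\begin{theorem}[{\citealp[Theorem~4]{FVGY}}]\label{th:und}
Let system \eqref{eq:sys} satisfy Assumptions~\ref{as:joint} and~\ref{as:indep},
and let the graph be undirected and connected. Then
\eqref{eq:obsd}--\eqref{eq:obsu} is a distributed observer if and only if, for
every $b$ with $\cL^b$ nonempty,
\begin{equation}\label{eq:range}
\frac{1-1/|\lambda_b|}{\mu^b_{\min}}<k_b<\frac{1+1/|\lambda_b|}{\mu^b_{\max}}.
\end{equation}
Such a gain $k_b$ exists if and only if
$\mu^b_{\max}/\mu^b_{\min}<(|\lambda_b|+1)/(|\lambda_b|-1)$, where the right side
is $+\infty$ for $|\lambda_b|=1$.
\end{theorem}

\begin{proof}
The first canonical vector of miniblock $b$ is an eigenvector of $A$. By
Assumption~\ref{as:joint} and the PBH test, $n_i^b=0$ for some $i$, so $\cL^b$ is a
proper principal submatrix of $\cL$. The form
$v^\top\cL v=\frac12\sum_{i,j}[\cA]_{i,j}(v_i-v_j)^2$ vanishes only for constant
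$v$, and therefore $\mu^b_{\min}>0$.

As a principal submatrix of $\cL^b\otimes I_{d_b}$, the symmetric matrix $M^b$
satisfies $\mu^b_{\min}I\preceq M^b\preceq\mu^b_{\max}I$. Both bounds are
eigenvalues of $M^b$: by \eqref{eq:entries}, the labels $(i,q)$ with $q$ the first
entry of the miniblock carry a decoupled copy of $\cL^b$. Now \eqref{eq:cond} says
that $1-1/|\lambda_b|<k_b\mu<1+1/|\lambda_b|$ for all $\mu\in\sigma(M^b)$. This
forces $k_b>0$, and so is equivalent to \eqref{eq:range}. Comparing the two
endpoints gives the last claim.
\end{proof}

\section{Numerical example}\label{sec:ex}

Let $A$ be a single $2\times2$ miniblock with eigenvalue $\lambda\ge1$, and let $k$
be its coupling gain. Take four agents with $C_1=C_2=[0\ \ 1]$, $C_3=[0\ \ 0]$ and
$C_4=[1\ \ 0]$, so that both assumptions hold. Let the nonzero weights be
$[\cA]_{1,2}=[\cA]_{2,3}=2$, $[\cA]_{3,1}=1$ and $[\cA]_{3,4}=4$. In the first
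strategy the labels are $(1,1),(2,1),(3,1),(3,2)$, and
\[
M=\begin{bmatrix}2&-2&0&0\\0&2&-2&0\\-1&0&5&0\\0&0&0&5\end{bmatrix},\qquad
\begin{aligned}
F&=\lambda I+E_{34},\\
\Gamma_u&=\lambda(I-kM)+(1-5k)E_{34},
\end{aligned}
\]
where $E_{hl}$ has a one in position $(h,l)$ and zeros elsewhere. The scaling
$T=\diag\{\varepsilon,\varepsilon,\varepsilon,\varepsilon^2\}$ fixes $M$ and
multiplies $E_{34}$ by $\varepsilon$. The matrix \eqref{eq:theirs} is
$\Gamma_u+2kE_{24}$.

The matrix $\cL^b$ is the leading $3\times3$ block of $M$. Its characteristic
polynomial is $(s-2)^2(s-5)+4=(s-1)(s-4)^2$, so $\sigma(\cL^b)=\{1,4\}$ and
$\sigma(M)=\{1,4,5\}$. The first strategy needs $1-1/\lambda<k<(1+1/\lambda)/5$,
which is possible exactly when $\lambda<3/2$. The second needs
$1-1/\lambda<k<(1+1/\lambda)/4$, which is possible exactly when $\lambda<5/3$.

\section{Conclusions}\label{sec:concl}

For plants in Jordan form with real eigenvalues that satisfy
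Assumptions~\ref{as:joint} and~\ref{as:indep}, we have derived the solvability
conditions of \citet{FVGY} from one diagonal similarity. Beyond elementary matrix
algebra, the proof of the main theorem uses only the PBH test and the continuity of
the determinant, and it serves both observer schemes.

\end{document}
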